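# On the Largest Mutual Information That a Product-Bin Histogram Can Report

Claude

*Autonomous unpublished manuscript*

**Abstract**— The range of histogram-based mutual information (MI) estimates is studied for partitions in which every cell is a product set, although the cells need not form a grid. It is shown that $m$ such cells hold at most $\log\lceil m/2\rceil$ nats, for every distribution and dimension, and that this value is attained for even $m$. For two scalar variables, the geometry of the cells changes the answer. An axis-parallel tree with $m$ leaves holds at most $\log((m+2)/3)$, which is attained when $m\equiv1 \pmod 3$. The best partition into $m$ axis-parallel rectangles holds $\log(m/2-\sqrt{m/2}+O(1))$, so it outperforms every such tree for large $m$. Consequences are derived for equal-count schemes, for the bias on a fixed partition, and for the total correlation of several variables.

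## I. INTRODUCTION

Let $X\in\mathbb R^p$ and $Y\in\mathbb R^q$ have joint law $P$ and marginals $P_X,P_Y$. Their MI is the divergence $D(P\|P_X\times P_Y)$ [1]. Given a finite partition $\pi$ whose cells have the form $A=A_1\times A_2$, the part of the MI that $\pi$ retains is

$$D_\pi(P)=\sum_{A\in\pi}P(A)\log\frac{P(A)}{P_X(A_1)P_Y(A_2)}. \tag{1}$$

Darbellay and Vajda [2] estimated the MI by evaluating (1) at the empirical law, on a data-driven partition that is not a grid. Silva and Narayanan [3], [4] singled out the product form of each bin as the structural requirement. They proved strong consistency for statistically equivalent blocks and for median trees. Their conditions limit the number of cells, which raises the question treated here: *how large can (1) be with $m$ cells?*

For a grid, (1) is the MI of two quantized variables, and the answer is $\log\lfloor\sqrt m\rfloor$. In general (1) has no such interpretation. The only bound known to us is the elementary $D_\pi\le\log m$, which follows from $P_X(A_1)P_Y(A_2)\ge P(A)^2$. Logarithmic limits in the sample size are known for nearest-neighbor estimates [5] and for distribution-free confidence bounds [6]. Hadar *et al.* [7] bounded the divergence retained by a communication protocol for Gaussian and binary symmetric sources.

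This work determines the supremum of $e^{D_\pi(P)}$ over all laws, up to a bounded additive term, for three classes beyond grids.

| Partitions with at most $m$ cells | Supremum of $e^{D_\pi}$ |
|---|---|
| Grids (classical) | $\lfloor\sqrt m\rfloor$ |
| Axis-parallel trees, $p=q=1$ | $(m+2)/3$, for $m\equiv1\pmod3$ |
| Axis-parallel rectangles, $p=q=1$ | $m/2-\sqrt{m/2}+O(1)$ |
| Arbitrary product bins, any $p,q$ | $m/2$, for even $m$ |

For the remaining values of $m$, the second and fourth entries are correct to within one. We do not determine those values exactly.

The last entry uses the rank method of communication complexity [8]. The third is closest to Problem 6 of the 2025 International Mathematical Olympiad [9]. That problem asks how many rectangles are needed to tile a square board from which one square per row and column has been removed. We borrow its optimal tiling and the four-direction labeling used in its solution. It corresponds to laws with equal masses on cells whose projections are disjoint. Our main task is to handle arbitrary masses and overlapping projections.

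## II. PRELIMINARIES

### A. Partitions with Product Bins

We consider three classes of partitions with at most $m$ nonempty cells.

- $\mathcal P_m$: each cell is a product of Borel sets $A_1\subset\mathbb R^p$ and $A_2\subset\mathbb R^q$.
- $\mathcal R_m$: $p=q=1$, and each cell is a product of intervals.
- $\mathcal T_m$: the members of $\mathcal R_m$ obtained by repeatedly cutting one cell in two along an axis-parallel line.

Logarithms are natural and $t_+=\max(t,0)$. For a cell of positive mass, put

$$a_A=\frac{P(A)}{P_X(A_1)},\qquad b_A=\frac{P(A)}{P_Y(A_2)}.$$

Cells of zero mass contribute zero to (1) and to all sums of these ratios.

### B. Rank Indicators of Complexity

Let $d_1$ and $d_2$ be the dimensions of the linear spans of $\{\mathbb 1_{A_1}:A\in\pi\}$ and $\{\mathbb 1_{A_2}:A\in\pi\}$. For a grid, they count its columns and rows.

**LEMMA 1:** For every $\pi\in\mathcal P_m$ and every $P$,

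$$\sum_A a_A\le d_1,\qquad \sum_A b_A\le d_2,\qquad d_1+d_2\le m+1. \tag{2}$$

*Proof:* Let $(\psi_i)$ be an orthonormal basis of the span of the $\mathbb 1_{A_1}$ in $L^2(P_X)$. It has at most $d_1$ elements. The function $\mathbb 1_{A_1}/\sqrt{P_X(A_1)}$ is a unit vector of this span. By Cauchy–Schwarz, $1/P_X(A_1)\le\sum_i\psi_i(x)^2$ for almost every $x\in A_1$. Integrating over $A$ with respect to $P$ and summing over the cells gives the first inequality. The second is symmetric.

The vectors $f(x)=(\mathbb 1_{A_1}(x))_{A}$ and $h(y)=(\mathbb 1_{A_2}(y))_{A}$ span subspaces of $\mathbb R^{|\pi|}$ of dimensions $d_1$ and $d_2$. Since $\pi$ is a partition, $\langle f(x),h(y)\rangle=1$ for all $x,y$. The differences $f(x)-f(x_0)$ span a space of dimension at least $d_1-1$ that is orthogonal to every $h(y)$. Hence $d_1-1+d_2\le m$. ∎

### C. An Additive Form on a Finite Board

A *board* is a finite rectangular array of unit squares.

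**LEMMA 2:** To bound $D_\pi(P)$ from above on $\mathcal R_m$ or $\mathcal T_m$, it suffices to consider partitions of the same class on a board, with the following kind of law. Each cell $A$ of positive mass carries one atom $z_A=(x_A,y_A)$, and no two atoms share a row or a column.

*Proof:* Draw $z_A\sim P(\cdot\,|A)$ and set $P'=\sum_AP(A)\delta_{z_A}$. The cell masses are unchanged, and the marginals of $P'$ have expectations $P_X$ and $P_Y$. Convexity of $-\log$ gives $\mathbb E D_\pi(P')\ge D_\pi(P)$. Fix a realization with $D_\pi(P')\ge D_\pi(P)$.

Sort the atoms by each coordinate, breaking ties arbitrarily, and place each atom at its pair of ranks. Assign the square $(i,j)$ to the cell containing $(x_{(i)},y_{(j)})$. Each cell becomes a possibly empty rectangle, and the terms of (1) are preserved. A tree remains a tree once cuts with an empty side are dropped. ∎

Write $F=e^{D_\pi(P)}$, and rescale the masses as

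$$w_A=FP(A),\qquad u_A=FP_X(A_1),\qquad v_A=FP_Y(A_2).$$

From now on, *weight* means mass multiplied by $F$. Define the *score* of a cell by

$$\gamma_A=w_A\log\frac{e\,w_A}{u_Av_A},$$

with $\gamma_A=0$ if $w_A=0$. Substitution in (1) gives

$$\sum_A\gamma_A=F. \tag{3}$$

Let $\varphi(w)=w(1-\log w)$. Since $\gamma_A=w_A\log(e\,a_Ab_A/w_A)$ and $\log(et)\le t$,

$$\gamma_A\le a_Ab_A,\qquad \gamma_A\le\varphi(w_A)\le1. \tag{4}$$

### D. Two Scalar Inequalities

Scores will be bounded by telescoping sums built from

$$g(t)=1-(1-t)_+^2,\qquad G(t)=1-(1-t)_+^3 .$$

We use the standard bound $\log t\ge 2(t-1)/(t+1)$, valid for $t\ge1$.

**LEMMA 3:** For $w>0$ and $R,\epsilon\ge0$,

$$2w\log\frac{e\,w}{(w+R)(w+\epsilon)}\le[1-g(R)]+[g(w+\epsilon)-g(\epsilon)].$$

*Proof:* The claim is the sum of

$$2w(1-\log(w+R))\le1+g(w)-g(R), \tag{5}$$

$$g(w)+g(\epsilon)-g(w+\epsilon)\le2w\log(1+\epsilon/w). \tag{6}$$

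The left side of (5) decreases in $R$, and it decreases in $w$ for $w\ge1$. We may therefore assume $w,R\le1$. With $s=w+R$, inequality (5) becomes $2w(s-1-\log s)\le(s-1)^2$. This holds because $w\le\min(s,1)$ and

$$s-1-\log s=\int_1^s\frac{t-1}{t}\,dt\le\frac{(s-1)^2}{2\min(s,1)}.$$

In (6), truncating $w$ and $\epsilon$ at one preserves the left side and does not increase the right side. For $w,\epsilon\le1$, the left side equals $2w\epsilon-(w+\epsilon-1)_+^2$, and the right side is at least $4w\epsilon/(2w+\epsilon)$. With $t=2w+\epsilon-2$,

$$2w\epsilon-\frac{4w\epsilon}{2w+\epsilon}=\frac{2w\epsilon t}{2w+\epsilon}\le\epsilon t_+\le(w+\epsilon-1)_+^2 .$$

The last step uses $w+\epsilon-1=(t+\epsilon)/2$. ∎

**LEMMA 4:** Let $w>0$ and $\epsilon_1,\epsilon_2,\epsilon_3\ge0$. If $u\ge w+\epsilon_1+\epsilon_2$ and $v\ge w+\epsilon_3$, then

$$3w\log\frac{e\,w}{uv}\le\sum_{i=1}^3[G(w+\epsilon_i)-G(\epsilon_i)]+\frac wu[1-G(u)].$$

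*Proof:* Put $\ell(\epsilon)=G(w)+G(\epsilon)-G(w+\epsilon)$. As $G'$ is nonincreasing and convex, $\ell$ is nondecreasing and concave. Also $\ell\le G(w)$. We first check that

$$\ell(\epsilon)\le\frac{3w\epsilon}{w+\epsilon}. \tag{7}$$

As for (6), we may assume $w,\epsilon\le1$. With $s=w+\epsilon$, we have $\ell(\epsilon)=3w\epsilon(2-s)+(s-1)_+^3$. Thus (7) reads $(s-1)_+^3\le3w\epsilon(s-1)^2/s$, which follows from $w\epsilon\ge s-1$ and $s\le2$.

By (7), $\ell(\epsilon_3)\le3w\log(v/w)$. With $\epsilon=(u-w)/2$, concavity and monotonicity give $\ell(\epsilon_1)+\ell(\epsilon_2)\le2\ell(\epsilon)$. It remains to prove

$$\Lambda:=3w(1-\log u)+2\ell(\epsilon)-3G(w)\le\frac wu(1-u)_+^3 .$$

For $0\le t<1$, the power series of $\varphi$ gives

$$1-\varphi(1-t)=\sum_{j\ge2}\frac{t^j}{j(j-1)}\ge\frac{t^2}2+\frac{t^3}6. \tag{8}$$

The right side of (8) is at least $2t^3/3$, and it is at least $t^3$ when $t\le3/5$.

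*Case 1: $w\ge2/5$.* By (7), $2\ell(\epsilon)\le6w(u-w)/(u+w)\le3w\log(u/w)$. Hence $\Lambda\le3(\varphi(w)-G(w))$. This is nonpositive by (8) when $w\le1$, and by $\varphi\le1$ otherwise.

*Case 2: $w<2/5$ and $u\ge8/5$.* Here $\Lambda\le3w(1-\log u)-G(w)\le3w(w-\log u)\le0$.

*Case 3: $w<2/5$ and $u<8/5$.* Now $w+\epsilon<1$, and expansion gives

$$\frac{\Lambda}{3w}=-2-\log u+2u-\frac{u^2}2+w-\frac{w^2}2 .$$

If $u\ge1$, this is at most $(u-1)-(u-1)^2/2-\log u\le0$. If $u<1$, replacing $w$ by $u$ can only increase it. The resulting value is $(\varphi(u)-G(u))/u$, which by (8) is at most $(1-u)^3/(3u)$. ∎

## III. EXTREMAL CONSTRUCTIONS

**PROPOSITION 1:** For every integer $k\ge1$, the value $D_\pi(P)=\log k$ is attained by a law with a density, in each of the classes

$$\mathcal P_{2k},\qquad \mathcal T_{3k-2},\qquad \mathcal R_{2k+2\lceil\sqrt k\rceil-3}.$$

*Proof:* Assume $k\ge2$. It suffices to take $p=q=1$, since further coordinates can be ignored. In each construction, $k$ cells satisfy $P(A)=P_X(A_1)=P_Y(A_2)=1/k$.

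Let $P$ be uniform on $k$ consecutive unit squares along the diagonal. Divide the line into intervals $S_1,\dots,S_k$ so that $S_i\times S_i$ contains the $i$th square. The cells $S_i\times S_i$ and $S_i\times S_i^c$ form a member of $\mathcal P_{2k}$. Dividing each $S_i^c$ into its one or two intervals gives a member of $\mathcal T_{3k-2}$.

For the last class we use the pinwheel tiling of [9]. Let $s=\lceil\sqrt k\rceil$ and

$$L=\{(x,y)\in\mathbb Z^2:x\equiv sy \pmod{s^2+1}\}.$$

On the origin and the block $B=\{0,\dots,s-1\}\times\{1,\dots,s\}$ together, $x-sy$ takes every residue exactly once. Hence the points of $L$ and the blocks $z+B$, $z\in L$, tile $\mathbb Z^2$.

Restrict this tiling to the board $\{1,\dots,s^2\}\times\{1,\dots,k\}$. The board contains $k$ points of $L$, in distinct rows and columns. Let $P$ be uniform on the corresponding unit squares.

The block $(x,y)+B$ meets the board only if $2-s\le x\le s^2$ and $1-s\le y\le k-1$. Exactly $k+s-1$ such points of $L$ have $x\ge0$. For $x=-t$ with $1\le t\le s-2$, only $y=st$ is possible. So at most $k+2s-3$ blocks meet the board. Extending the outer cells to infinity completes the construction. ∎

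For $k=4$, the pinwheel has the nine cells below. Stars mark the four that carry mass.

```
e e * d
* c c d
a c c *
a * b b
```

## IV. MAIN RESULTS

### A. Arbitrary Product Bins

**THEOREM 1:** For every $\pi\in\mathcal P_m$ and every $P$,

$$D_\pi(P)\le\log\min(d_1,d_2)\le\log\lceil m/2\rceil .$$

For even $m$, the maximum is $\log(m/2)$.

*Proof:* By $b_A\le1$, Jensen's inequality and Lemma 1,

$$D_\pi(P)\le\sum_AP(A)\log\frac1{P_X(A_1)}\le\log\sum_Aa_A\le\log d_1. \tag{9}$$

The same holds for $d_2$, and $\min(d_1,d_2)\le\lfloor(m+1)/2\rfloor$. Proposition 1 gives equality for even $m$. ∎

**REMARK 1:** Lemma 1 also yields $\sum_Aa_Ab_A-1\le\min(d_1,d_2)-1$. The left side is Pearson's mean square contingency on $\pi$. This extends the classical bound for contingency tables [10] to all partitions with product bins.

### B. Trees in the Plane

**THEOREM 2:** For every $\pi\in\mathcal T_m$ and every law $P$ on $\mathbb R^2$,

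$$D_\pi(P)\le\log\frac{m+2}3 .$$

Equality is attained when $m\equiv1\pmod 3$.

*Proof:* Work on a board, and assume that the tree has exactly $m\ge2$ leaves. For each internal node other than the root, call the side of its rectangle lying on its parent's cut the *wall* of that node. Count the four sides of the board as walls too, and assign one of them to the root. There are $m+2$ walls.

A leaf is *attached* to the wall of a node if it lies in that node and has a side on the wall. It is attached to a side of the board if it touches that side. One side of each leaf lies on its parent's cut. The other three lie on the boundary of the parent, so each leaf is attached to three walls.

The leaves attached to a vertical wall have horizontal projections with a common endpoint, so these projections are nested. Order the leaves by increasing projection. Break ties from bottom to top on left walls, and from top to bottom on right walls. Order the leaves on horizontal walls in the analogous way.

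If the predecessors of $A$ on a wall have total weight $\epsilon$, charge that wall the amount $G(w_A+\epsilon)-G(\epsilon)$. The charges to a wall telescope to $G(W)$, where $W$ is the total weight attached to it.

Let $A$ be a leaf of positive weight, and let its parent $N$ have weight $w_N$. By symmetry, suppose that $N$ is cut horizontally. Let $\epsilon_1,\epsilon_2$ be the predecessor weights on the left and right walls of $A$, and $\epsilon_3$ that on its third wall.

A leaf preceding $A$ on both vertical walls would have the same horizontal projection as $A$. The opposite tie rules exclude this. Therefore

$$u_A\ge w_A+\epsilon_1+\epsilon_2,\qquad v_A\ge w_A+\epsilon_3 .$$

Also $u_A\ge w_N$, because $A$ and $N$ have the same horizontal projection. By Lemma 4, $3\gamma_A$ is at most the sum of the three charges of $A$ and the extra amount

$$\frac{w_A}{w_N}[1-G(w_N)].$$

Charge this extra amount to the wall of $N$. That wall receives at most $1-G(w_N)$ in extra amounts. Its other charges total at most $G(w_N)$, because its attached leaves lie in $N$. Thus no wall receives more than one. By (3), $3F\le m+2$. Proposition 1 gives the cases of equality. ∎

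**REMARK 2:** The nine-cell pinwheel has $F=4$, while no planar tree with nine leaves exceeds $11/3$. The restriction to $p=q=1$ is needed. For $q=2$, let $Y$ be uniform on $(\pm1,0),(0,\pm1)$, and let $X$ be its index. Four slabs in $X$, each cut once in $Y$, give $F=4$ with eight leaves. We leave the optimal constant for higher-dimensional trees open.

### C. Rectangles in the Plane

**THEOREM 3:** For every $\pi\in\mathcal R_m$ and every law $P$ on $\mathbb R^2$, the quantity $F=e^{D_\pi(P)}$ satisfies

$$2F+2\sqrt F\le m+152. \tag{10}$$

Consequently,

$$\sup_{\pi\in\mathcal R_m,\;P}e^{D_\pi(P)}=\frac m2-\sqrt{\frac m2}+O(1).$$

*Proof:* The second statement follows from (10) and Proposition 1. To prove (10), work on a board as in Lemma 2. Call a cell *active* if $\gamma_A>0$. By (4), an active cell has $w_A<e$. Let $\Gamma\ge F$ be the total score of the active cells, and put $\delta=m+1-2\Gamma$. It suffices to prove (10) for $\Gamma$.

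*Step 1: Control of overlaps.* For an active cell, set $\delta_A=a_A+b_A-2\gamma_A$. Lemma 1 gives $\sum\delta_A\le\delta$, where sums in this step run over active cells. By (4),

$$\delta_A\ge2\sqrt{\gamma_A}-2\gamma_A\ge\gamma_A(1-\gamma_A), \tag{11}$$

$$\delta_A\ge a_Ab_A\Big(\frac1{a_A}+\frac1{b_A}-2\Big)\ge\frac{\gamma_A}{e}(u_A+v_A-2w_A). \tag{12}$$

Say that a cell $B\ne A$ *sees* $A$ if $x_A\in B_1$ or $y_A\in B_2$. Let $\xi_A$ be the total score of the active cells that see $A$. The cells seen by $B$ have total weight at most $u_B+v_B-2w_B$. Hence (12) gives $\sum w_A\xi_A\le e\delta$.

For active $A$, define $\theta_A=(2\gamma_A-1-2\xi_A)_+$. We claim that

$$\theta_A^2\ge\gamma_A-4\delta_A-12w_A\xi_A. \tag{13}$$

If $\gamma_A\le1/2$, the right side is negative by (11). Otherwise $w_A>1/6$, since $\varphi(1/6)<1/2$. Then $\gamma_A\le w_A(1+\log6)\le3w_A$, and (13) follows from (11) and

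$$\theta_A^2\ge\gamma_A(2\theta_A-1)\ge\gamma_A-4\gamma_A(1-\gamma_A)-4\gamma_A\xi_A .$$

Summing (13), we obtain

$$\sum\theta_A^2\ge\Gamma-37\delta. \tag{14}$$

*Step 2: Two monotone sequences.* We use the weighted Erdős–Szekeres argument (see [11], [12]). Read the atoms with $\theta_A>0$ from left to right. Let $\alpha_A$ and $\beta_A$ be the largest sums of $\theta$ along an increasing and a decreasing sequence ending at $z_A$. The squares

$$(\alpha_A-\theta_A,\alpha_A]\times(\beta_A-\theta_A,\beta_A]$$

are disjoint, because the later of any two atoms extends a sequence ending at the earlier one. Comparing areas gives $(\max\alpha_A)(\max\beta_A)\ge\sum\theta_A^2$. By (14), there are an increasing sequence $\mathcal I$ and a decreasing sequence $\mathcal J$, possibly empty, with

$$\sum_{\mathcal I}\theta_A+\sum_{\mathcal J}\theta_A\ge2\sqrt{(\Gamma-37\delta)_+}. \tag{15}$$

Call their cells *chosen*. Call an active cell *retained* if it sees no chosen cell. Every chosen cell is retained: its score exceeds $1/2$, so any active cell that it sees has $\theta=0$. Moreover,

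$$\sum_{A\text{ retained}}\gamma_A\ge\Gamma-\sum_{\mathcal I}\xi_A-\sum_{\mathcal J}\xi_A. \tag{16}$$

*Step 3: Rays.* Define

$$s_1(x,y)=\#\{C\in\mathcal I:y_C<y\}-\#\{C\in\mathcal I:x_C<x\},$$

$$s_2(x,y)=\#\{C\in\mathcal J:y_C<y\}-\#\{C\in\mathcal J:x_C>x\}.$$

A retained cell $A\notin\mathcal I$ has first sign $+$ if $s_1(z_A)\ge0$, and first sign $-$ otherwise. A cell of $\mathcal I$ has $s_1(z_A)=0$ and receives both first signs. Second signs are assigned in the same way from $s_2$ and $\mathcal J$. Two properties hold.

**(a)** If $A$ has first sign $+$ and $A'$ has first sign $-$, then $z_{A'}$ is not strictly above and to the left of $z_A$.

**(b)** The same holds for second signs, with "right" in place of "left".

If (a) failed, we would have $0\ge s_1(z_{A'})\ge s_1(z_A)\ge0$, which forces $A'\in\mathcal I$. But then $x_{A'}<x_A$ makes the middle inequality strict, a contradiction. Property (b) is the mirror image.

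For each of its sign pairs, a retained cell sends a ray from its atom:

$$(+,+):\text{ up},\quad(-,-):\text{ down},\quad(-,+):\text{ right},\quad(+,-):\text{ left}.$$

The *target* of a ray is the first other cell that it enters, or the side of the board if there is none. There are at most $m+4$ possible targets.

*All rays with a given target have the same direction.* This is clear for a side of the board. For a cell, there are six pairs of directions to exclude.

- If it receives an upward and a rightward ray, the source of the latter is above and to the left of the source of the former. This contradicts (a). A leftward and a downward ray contradict (a) in the same way.
- The pairs up/left and right/down contradict (b).
- The sources of two opposite rays have opposite signs of both kinds, and they lie in distinct rows and columns. For up/down, the downward source is the higher one, so it violates (a) or (b). For right/left, (a) fails if the rightward source is higher, and (b) fails otherwise.

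*A retained target sends a ray in the direction in which it is hit.* Suppose that a retained cell $B$ receives a ray from $A$. Then $B$ sees $A$, so $A$ is not chosen. Along the ray, $s_i$ is nondecreasing if the $i$th sign of $A$ is $+$, and nonincreasing if it is $-$. Either $B\in\mathcal I$ and it has both first signs, or $s_1$ is constant on $B$. In both cases $B$ has the first sign of $A$. The same argument applies to the second sign.

Call this ray the *main ray* of $B$. If $B$ is not hit, take any of its rays as the main one.

*Step 4: Charging.* The cells sending upward rays to one target have the same top row, so their vertical projections are nested. The other directions are analogous. Order the senders of each target by increasing projection, breaking ties arbitrarily.

Give a ray from $A$ the charge $g(w_A+\epsilon)-g(\epsilon)$, where $\epsilon$ is the total weight of the preceding senders. The charges arriving at a target $B$ sum to $g(R_B)$, where $R_B$ is the total weight of its senders.

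Suppose that the main ray of $A$ is vertical. The atoms of the cells that hit $A$ then lie in the columns of $A$, so $u_A\ge w_A+R_A$. Nesting gives $v_A\ge w_A+\epsilon$. For a horizontal main ray, $u_A$ and $v_A$ are exchanged. In either case, Lemma 3 yields

$$2\gamma_A\le1-g(R_A)+(\text{charge of the main ray of }A).$$

Lemma 3 with $R=0$ shows that every other ray of $A$ has charge at least $2\gamma_A-1$. A cell has at least one such ray for each of $\mathcal I$ and $\mathcal J$ to which it belongs.

Sum over the retained cells and group the charges by target. A retained cell accounts for $1-g(R_A)+g(R_A)=1$, and any other target accounts for at most one. Thus

$$2\sum_{A\text{ retained}}\gamma_A+\sum_{\mathcal I}(2\gamma_A-1)+\sum_{\mathcal J}(2\gamma_A-1)\le m+4 .$$

Together with (15) and (16), this gives

$$2\Gamma+2\sqrt{(\Gamma-37\delta)_+}\le m+4. \tag{17}$$

If $\delta\ge2\sqrt\Gamma$, the definition of $\delta$ gives $2\Gamma+2\sqrt\Gamma\le m+1$. Otherwise the square root in (17) is at least $\sqrt\Gamma-74$, and (10) follows. ∎

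## V. APPLICATIONS

### A. Statistically Equivalent Blocks and Median Trees

The estimate of [3] is $\hat I_n=D_{\pi_n}(P_n)$, where $P_n$ is the empirical law of $n$ observations. Theorems 1–3 hold for all laws, so they apply to every sample, however $\pi_n$ is selected.

Suppose that each cell contains at least $k_n$ observations. Then $\hat I_n\ge t$ requires $n/k_n\ge2e^t-1$. For an axis-parallel tree in the plane, it requires $n/k_n\ge3e^t-2$. Equal cell counts impose a further cost.

**PROPOSITION 2:** Let $\pi_n$ have $m$ product bins.

1. If all cells contain the same number of observations, then $\hat I_n\le\log\dfrac{(m+1)^2}{4m}$.
2. For Gessaman's partition, with the coordinates of $X$ cut first as in [3], $\hat I_n\le\dfrac{p}{p+q}\log m$.
3. Let $p=q=1$, let $m=2^h$ divide $n$, and let the observations be distinct points of the diagonal. The depth-$h$ median tree with alternating axes gives $\hat I_n\ge\log m-12\log2$.

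*Proof:* For part 1, apply the last two inequalities of (9) to both marginals. This gives $\hat I_n\le\log(d_1d_2)-\log m$, and Lemma 1 gives $d_1d_2\le(m+1)^2/4$.

For part 2, suppose that each coordinate is divided into $T$ pieces, so that $m=T^{p+q}$. The distinct sets $A_1$ form a partition into $T^p$ sets. Hence $d_1=T^p$, and Theorem 1 applies.

For part 3, choose a leaf $A$ uniformly, so that its turns in the tree are independent fair bits. Read the turns at vertical cuts from the leaf upward, until both a left and a right turn have appeared. Append fair bits if the root is reached first. The number $\kappa$ of bits read has mean $3$.

If no bits were appended, $A_1$ lies between two cuts located among the consecutive observations of an ancestor of height at most $2\kappa$. Its empirical mass is therefore at most $4^\kappa/m$. If bits were appended, then $2\kappa\ge h$ and this bound is trivial. The same argument applies to $A_2$. Averaging the logarithms gives $\hat I_n\ge\log m-6\log4$. ∎

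Thus, for scalar variables, the two schemes of [3] have different ranges. Gessaman's scheme cannot exceed the grid limit $\frac12\log m$. The median tree can come within a constant of the limit for all product bins.

### B. Bias on a Fixed Partition

**PROPOSITION 3:** Fix a partition into $m$ product bins, all of positive probability. For i.i.d. observations,

$$\mathbb E\hat I_n=D_\pi(P)+\frac{\nu}{2n}+O(n^{-2}),\qquad \nu=m+1-\sum_A(a_A+b_A),$$

and

$$0\le\nu\le m+1-2e^{D_\pi(P)}.$$

*Proof:* Let $A\subset S$, and let $M$ be binomial with parameters $n-1$ and $P(S)$. Exchangeability and a Taylor expansion give

$$\mathbb E[P_n(A)\log P_n(S)]=P(A)\,\mathbb E\log\frac{1+M}n=P(A)\Big[\log P(S)+\frac{1-P(S)}{2nP(S)}\Big]+O(n^{-2}).$$

Take $S=A$, $S=A_1\times\mathbb R^q$ and $S=\mathbb R^p\times A_2$, and sum over the cells to obtain $\nu$. The lower bound is Lemma 1. The upper bound follows from (9) and its counterpart for $b_A$. ∎

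For an $r\times s$ grid, $\nu$ is the classical constant $(r-1)(s-1)$ [13]. For other partitions it can depend on $P$, but it remains nonnegative.

### C. More Than Two Variables

Let $X_1,\dots,X_r$, with $r\ge2$, have joint law $P$ and marginals $P_j$. For a partition into cells $A=A_1\times\dots\times A_r$, the retained total correlation is

$$D_\pi(P)=\sum_AP(A)\log\frac{P(A)}{\prod_jP_j(A_j)}.$$

We use the splitting theorem of Lovitz and Petrov, in contrapositive form.

**LEMMA 5:** (Lovitz and Petrov [14]) Let $E$ be a finite family of nonzero product tensors with $r$ factors, and let $d_j$ be the dimension of the span of their $j$th factors. Suppose that, for every division of $E$ into two nonempty subfamilies, their spans have a nonzero common vector. Then $\dim\operatorname{span}E\ge1+\sum_j(d_j-1)$.

**THEOREM 4:** For every law and every partition into $m\ge2$ nonempty product bins,

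$$D_\pi(P)\le\min\Big\{(r-1)\log\frac{m+r-1}{r},\ (m-2)\log2\Big\}.$$

With at most $m$ cells, the value $(r-1)\log\lfloor m/r\rfloor$ is attainable when $m\ge r$, and the value $(m-2)/e$ is attainable when $r\ge m-1$.

*Proof:* Let $E$ consist of the $m$ cell indicators and the constant function one. These are product tensors whose span has dimension $m$. In any division of $E$, the sum of the subfamily without the constant is a nonzero vector in both spans. Lemma 5 gives $\sum_j(d_j-1)\le m-1$.

Relabel the variables so that $d_r$ is largest. The first argument in Lemma 1 gives $\sum_AP(A)/P_j(A_j)\le d_j$. Since $P(A)\le P_r(A_r)$, Jensen's inequality yields

$$D_\pi(P)\le\sum_{j<r}\log d_j .$$

The mean of $d_1,\dots,d_{r-1}$ is at most $(m+r-1)/r$, which proves the first bound. The second follows from $d_r\ge2$ and from $\log d\le(d-1)\log2$ for positive integers $d$.

For the first construction, let all variables be equal and uniform on $k=\lfloor m/r\rfloor$ values. Classify a point by its first coordinate and by the first coordinate, if any, that differs from it. This uses at most $rk$ product bins and retains $(r-1)\log k$.

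For the second, let all variables equal one Bernoulli variable of mean $1/e$. Classify a point by the position of the first zero, if any, among its first $m-1$ coordinates. This uses $m$ bins. Only the bin with no zero contributes, and its term is $(m-2)/e$. ∎

Hence the total correlation that $m$ product bins can retain, with no restriction on the number of variables, is of order $m$. A grid with $m$ cells retains at most $\log m$.
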